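# A Geometric-Mean Law for Diffusive Communication and Bounded-Gain Execution in Multi-Agent Consensus

Claude

*Autonomous unpublished manuscript*

***Abstract*— Li and Egerstedt charge $c_c$ per communication update and $c_e$ per execution update, and find that a pure strategy is best among the consensus algorithms they compare. We keep their cost model and their diffusive communication update, and optimize everything else under one constraint: an execution may stretch the range of points seen by an agent by at most a gain $B\ge3$. On networks with spectral gap at least $1/\kappa$, where $\kappa\ge800$, the optimal worst-case cost of accuracy $\varepsilon\to0$ has order**
$$\min\Big\{c_e\sqrt\kappa,\ \ c_c\sqrt\kappa+\sqrt{\kappa c_cc_e/\log B},\ \ c_c\kappa\Big\}\,\log(1/\varepsilon).$$
**The lower bound allows nonlinear rules, adaptive schedules and any amount of memory. For $B=3$ and $c_c\le c_e\le\kappa c_c$, a damped truncated Newton's method attains this order, and can beat both pure strategies of the same gain by a factor of order $\kappa^{1/4}$. For linear strategies with $\log B\ll c_e/c_c\ll\kappa\log B$, we also find the leading constant, which is $\sqrt{\pi/2}$.**

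## I. Introduction

A team of robots can approach agreement by exchanging messages or by moving and sensing again. Li and Egerstedt [1] assign costs $c_c$ and $c_e$ to these two operations. They study a truncated Newton's method that communicates $K$ times before each move, and compare it with gradient descent, which only moves. In their comparison no intermediate $K$ is optimal. If $1/\kappa$ is the spectral gap, the best of these methods pays about $\kappa\min\{2c_c,c_e\}$ to reduce the disagreement by a factor $e$.

We ask how far this cost can be lowered with the same communication update. Communication diffuses a signal, and execution can amplify it. A front driven by both effects travels at a speed proportional to the geometric mean of the two rates, as in the reaction–diffusion equation of [2]. We show that the same law governs consensus, so that mixing the two operations is necessary over a wide range of costs.

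Several related results count only one kind of round. Momentum and Chebyshev polynomials reduce the number of rounds from order $\kappa$ to order $\sqrt\kappa$ [3]–[5], and one memory slot gives the best rate among time-invariant linear schemes [6]. Smooth, memoryless, time-invariant averaging needs quadratic time on a line [7]. Communication is weighed against gradient computation in [5], [8], [9]. A Chebyshev inner loop of unrestricted gain reaches cost $O(c_c\sqrt\kappa)$, and we do not improve on it. Our bounds show that, for large $\kappa$, such a cost requires a gain exponential in $c_e/c_c$.

For linear strategies, our question leads to a Chebyshev problem with a bound on the coefficients. Problems of this kind arise in regularized extrapolation [10], and Barré, Taylor and d'Aspremont [11] give upper bounds for the $\ell_1$ version that we need. Borwein and Erdélyi [12] prove related Markov inequalities up to constant factors. To our knowledge, the sharp exponent has not been determined before.

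We make three contributions. First, damping the warm start in [1] gives cost $O(\sqrt{\kappa c_cc_e})$ when $c_c\le c_e\le\kappa c_c$ (Section III). Second, we prove a matching lower bound for all runs of bounded gain. A second bound drops the gain constraint for time-invariant linear rules that have bounded memory and discard intermediate iterates (Section IV). Third, we find the sharp exponent of the constrained Chebyshev problem in its intermediate regime (Section V). Section VI combines these results into the optimal trade-off.

## II. Background and Problem Statement

Consider $N\ge2$ agents with positions $x_i\in\mathbb R$ on a fixed, connected, undirected graph $\mathcal G$, with Laplacian $L$ and neighbor sets $\mathcal N_i$. For $0<\eta\le1/\lambda_{\max}(L)$, let $W=I-\eta L$. This matrix is symmetric and stochastic, with nonnegative entries and eigenvalues in $[0,1]$.

For $\kappa\ge2$, we call $(\mathcal G,\eta)$ a *$\kappa$-network* if the second largest eigenvalue of $W$ is at most $\lambda\doteq1-1/\kappa$. Let $\delta(x)$ be the projection of $x$ orthogonal to $\mathbb 1$. A state $x$ has *accuracy $\varepsilon$* if $\|\delta(x)\|\le\varepsilon\|\delta(x_0)\|$, where $x_0$ is the initial state.

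The communication update of [1] is $y^+=y-\eta Ly+\eta Lx$. In terms of the *target* $z=x-y$, it reads
$$z^+=Wz.\tag{1}$$
Agents store targets as offsets from their own positions, so only relative measurements are needed. As in [1], $n_c$ communications and $n_e$ executions cost $c_cn_c+c_en_e$, with $c_c,c_e>0$.

**Definition II.1.** In a *run of gain $B$*, the team holds its position vector $z^1=x$ and any number of targets $z^2,\dots,z^m$, all initially equal to $x_0$. The run is a sequence of cycles. A cycle applies (1) to these vectors $K\ge0$ times and then performs one execution. For each agent $i$, take the smallest interval containing
$$\{(W^kz^\nu)_j:\ 0\le k\le K,\ 1\le\nu\le m,\ j\in\mathcal N_i\cup\{i\}\},\tag{2}$$
and dilate it by $B$ about its midpoint. The execution replaces $z_i^1,\dots,z_i^m$ by any points of the dilated interval.

The value of $K$ and the new points may be chosen anew in each cycle, even by a planner who knows the entire state. The case $B=1$ is the usual convex hull condition [13].

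**Definition II.2.** A *linear strategy of gain $B$* forms each new vector as
$$\sum_{\nu=1}^m\sum_{k=0}^{K+1}a_{k\nu}W^kz^\nu,\qquad \sum a_{k\nu}=1,\qquad\sum|a_{k\nu}|\le B.\tag{3}$$
The coefficients and truncation values may vary between cycles, but are fixed before the network and $x_0$ are given.

Since $(W^{K+1}z^\nu)_i$ is an average of points in (2), a linear strategy produces runs of gain $B$. Accelerated inner solvers are included, and are charged through their gain. Indeed, an output $p(W)z$ has gain $\|p\|_1$, the sum of the absolute values of the coefficients of $p$. This is also the maximum of $\|p(P)\|_\infty$ over stochastic matrices $P$, attained by a long cyclic shift. The gain thus measures how much one cycle can amplify the state when links become one-directional.

Throughout, we write
$$\Lambda=\log(1/\varepsilon),\qquad b=\log B,\qquad\rho=c_e/c_c,\qquad\xi=\log(1/\lambda)\le2/\kappa .$$
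Let $C_\varepsilon$ be the supremum, over $\kappa$-networks and initial states, of the least cost of a run of gain $B$ that reaches accuracy $\varepsilon$. Let $C^{\rm lin}_\varepsilon$ be the least cost of a linear strategy of gain $B$ that reaches this accuracy on all such instances. We study the *normalized costs*
$$C=\limsup_{\varepsilon\to0}C_\varepsilon/\Lambda,\qquad C^{\rm lin}=\limsup_{\varepsilon\to0}C^{\rm lin}_\varepsilon/\Lambda .\tag{4}$$
Clearly $C\le C^{\rm lin}$.

## III. Damped Truncated Newton's Method

The method of [1] starts each inner loop from the previous value of $y$. Algorithm 1 multiplies this value by $\beta$, and the original method has $\beta=1$. The effect is to apply Nesterov's momentum [4] to the outer loop, with the physical position serving as the second memory slot.

**Algorithm 1** Damped Truncated Newton's Method

```
Require: K ≥ 1, η > 0, β ∈ [0,1), N_i
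  y_i ← 0
  while True do
    for k = 1 to K do
      y_i ← y_i − η Σ_{j∈N_i} ((y_i − y_j) − (x_i − x_j))
    end for
    x_i ← x_i − y_i
    y_i ← β y_i
  end while
```

**Theorem III.1.** *Let $q=\sqrt{1-\lambda^K}$ and $\beta=(1-q)/(1+q)$. Algorithm 1 is a linear strategy of gain 3. On every $\kappa$-network, its state after $t$ cycles satisfies*
$$\|\delta(x_t)\|\le(2t+1)(1-q)^t\|\delta(x_0)\|.\tag{5}$$
*If $1\le\rho\le\kappa$ and $K=\lceil\rho\rceil$, its normalized cost is at most $5\sqrt{\kappa c_cc_e}$. This cost is $(2+o(1))\sqrt{\kappa c_cc_e}$ when $\rho\to\infty$ and $\kappa/\rho\to\infty$.*

*Proof.* The new position is $x^+=W^Kz$ and the new target is $(1+\beta)x^+-\beta x$. The gain is therefore at most $1+2\beta\le3$, and
$$x_{t+1}=W^K\big((1+\beta)x_t-\beta x_{t-1}\big),\qquad x_{-1}=x_0 .$$
On $\mathbb 1^\perp$, each eigenvalue $\mu$ of $W^K$ lies in $[0,1-q^2]$, and $1-q^2=4\beta/(1+\beta)^2$. The roots of $\zeta^2-\mu(1+\beta)\zeta+\mu\beta$ thus have the form $re^{\pm i\alpha}$, with $r=\sqrt{\mu\beta}\le1-q$. After $t$ cycles the corresponding component has been multiplied by
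$$r^t\big(U_t(\cos\alpha)-rU_{t-1}(\cos\alpha)\big),$$
where $U_t$ is the Chebyshev polynomial of the second kind. Since $|U_t|\le t+1$ on $[-1,1]$, (5) follows.

The normalized cost is $(Kc_c+c_e)/\log\frac1{1-q}\le(Kc_c+c_e)/q$. For $K=\lceil\rho\rceil$, the numerator is at most $3c_e$, and $q^2\ge1-e^{-\rho/\kappa}\ge\rho/(2\kappa)$. In the stated limit the numerator is $(2+o(1))c_e$ and $q^2\sim\rho/\kappa$. □

Two pure strategies will serve for comparison. Communicating $\lceil\kappa\Lambda\rceil$ times and moving once has normalized cost $c_c\kappa$. Alternatively, take $K=1$ above, let the agents stand at the targets, and keep $x_t$ in memory. Sensing then supplies the multiplication by $W$, and the normalized cost is at most $c_e\sqrt\kappa$. Hence, for $B\ge3$,
$$C^{\rm lin}\le\min\{c_e\sqrt\kappa,\ c_c\kappa\}.\tag{6}$$

For example, let $\kappa=10^4$, $c_c=1$ and $c_e=100$. The rate formulas of [1] give at best about $20{,}000$. Both strategies in (6) give about $10{,}000$. Algorithm 1 with $K=100$ gives about $1{,}900$.

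## IV. Lower Bounds on Communication and Execution

### A. Arbitrary Runs of Bounded Gain

The hard instance is an expander with subdivided edges. We bound the spread of disagreement on it by an exponential supersolution, as is customary for the fronts of [2]. The network grows as $\varepsilon$ decreases.

**Theorem IV.1.** *Let $\kappa\ge800$, $\ell=\lfloor\sqrt{\kappa/200}\rfloor$ and $\Lambda\ge5$. There are a $\kappa$-network of maximum degree 3 and an initial state such that every run of gain $B\ge3$ reaching accuracy $\varepsilon$ satisfies*
$$n_c+n_e\ge\frac{\ell\Lambda}{2}\tag{7}$$
*and*
$$\frac{b\,n_e}{s}+\frac{s\,n_c}{\ell^2}\ge\frac\Lambda3\qquad\text{for all }s\in[1,\ell/2].\tag{8}$$

*Proof.* **The network.** Let $R=\lceil\Lambda\rceil+1$. By [14], there are arbitrarily large 3-regular graphs with Laplacian gap at least $3-2\sqrt2>1/6$. Choose one, $\mathcal H$, with a root and a vertex at distance $2R$ from the root. Replace each edge by a path of $\ell\ge2$ edges to obtain $\mathcal G$. Set $\eta=1/8$, which is allowed since $\lambda_{\max}(L)\le6$.

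For a vector $v$ on $\mathcal G$, let $\mathcal E=v^\top Lv$, and let $\bar v$ be the mean of $v$ over the vertices of $\mathcal H$. Assign each agent $i$ to a nearest vertex $u(i)$ of $\mathcal H$. Each such vertex receives at most $2\ell$ agents. The Cauchy–Schwarz inequality along the paths and the gap of $\mathcal H$ give
$$\sum_i(v_i-v_{u(i)})^2\le\tfrac12\ell^2\mathcal E,\qquad\sum_{u\in\mathcal H}(v_u-\bar v)^2\le6\ell\mathcal E .$$
Thus $\|\delta(v)\|^2\le\sum_i(v_i-\bar v)^2\le25\ell^2\mathcal E$. The gap of $W$ is at least $1/(200\ell^2)\ge1/\kappa$.

**The initial state.** On $\mathcal H$, let $\phi$ be the distance in $\mathcal H$ from the root. At the $j$th vertex of the path from $u$ to $u'$, set
$$\phi=\phi(u)+\big(\phi(u')-\phi(u)\big)\sin^2\frac{\pi j}{2\ell}.$$
Then
$$|\phi_i-\phi_j|\le\frac{\pi}{2\ell}\quad(j\in\mathcal N_i),\qquad|(L\phi)_i|\le\frac{3\pi^2}{4\ell^2}.\tag{9}$$
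For the second bound, the second difference inside a path is at most $\pi^2/(2\ell^2)$ in absolute value. At a vertex of $\mathcal H$, each of the three differences is at most $\sin^2(\pi/2\ell)$.

Let $x_0$ be the indicator of $\{\phi\le R\}$. Fewer than $3\cdot2^R$ vertices of $\mathcal H$ lie in this set, so $\|\delta(x_0)\|^2\le9\ell2^R$. The sets $V_1=\{\phi\le1\}$ and $V_0=\{\phi\ge2R-1\}$ each contain at least $\ell$ agents. If the final state satisfied
$$x_i\ge3/4\ \text{ on }V_1\qquad\text{and}\qquad x_i\le1/4\ \text{ on }V_0,\tag{10}$$
then pairing $\ell$ agents from each set would give $\|\delta(x)\|^2\ge\ell/8$. This would force $e^{2\Lambda}\le72\cdot2^R\le288\cdot2^\Lambda$, which is false for $\Lambda\ge5$. Hence (10) fails.

**Proof of (7).** By (2), an agent ends at its initial position if $x_0$ is constant within distance $n_c+n_e$ of it. If $n_c+n_e<\ell\Lambda/2$, then by (9), $\phi$ changes by less than $\pi\Lambda/4<R-1$ over this distance. All agents in $V_0\cup V_1$ would keep their positions, and (10) would hold.

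**Proof of (8).** Let $w=e^{\pm s(\phi-R)}$, with either sign. For neighbors we have $s|\phi_i-\phi_j|\le1$, so $w_j\le ew_i$. Using $e^u\le1+u+u^2$ for $|u|\le1$, together with (9) and $s\ge1$,
$$\frac{(Ww)_i}{w_i}=1+\eta\sum_{j\in\mathcal N_i}\big(e^{\pm s(\phi_j-\phi_i)}-1\big)\le1+\frac18\cdot\frac{3\pi^2}{4\ell^2}(s+s^2)\le e^{2s^2/\ell^2}.\tag{11}$$
Fix $c\in\{0,1\}$ and let $d_i=\max_\nu|z_i^\nu-c|$. If an interval lies within distance $a$ of $c$, its dilation lies within distance $Ba$ of $c$. Since $W$ is nonnegative and stochastic, one cycle gives
$$d_i^+\le B\max_{k\le K}\ \max_{j\in\mathcal N_i\cup\{i\}}(W^kd)_j .$$
Initially $d\le w$, with the plus sign for $c=1$ and the minus sign for $c=0$. By (11) and induction, at the end of the run $d\le\Gamma w$, where
$$\log\Gamma=(b+1)n_e+2s^2n_c/\ell^2 .$$
Therefore $|x_i-1|\le\Gamma e^{-s\Lambda}$ on $V_1$, and $|x_i|\le\Gamma e^{-s\Lambda}$ on $V_0$. Since (10) fails, $\log\Gamma>s\Lambda-\log4\ge\frac23s\Lambda$. Using $b+1\le2b$ and dividing by $2s$ gives (8). □

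When $4b\le n_c/n_e\le b\ell^2$, the choice $s=\ell\sqrt{bn_e/n_c}$ turns (8) into
$$n_c\,n_e\,\log B\ \ge\ \ell^2\Lambda^2/36\ =\ \Omega\big(\kappa\log^2(1/\varepsilon)\big).$$
In this range, it is the product of the two counts that is bounded below.

### B. Stationary Strategies of Arbitrary Gain

For algorithms with the structure of [1], the gain constraint can be removed. Call a linear strategy *stationary* if it repeats one cycle and uses only $k\in\{0,1,K,K+1\}$ in (3), so that intermediate iterates are discarded. We place no bound on its coefficients.

On an eigenvector of $W$ with eigenvalue $\mu$, a cycle acts by an $m\times m$ matrix $M(\mu)$. Its entries lie in the span of $1,\mu,\mu^K,\mu^{K+1}$, and $M(1)\mathbb 1=\mathbb 1$. The worst-case rate per cycle, denoted $r$, is the maximum spectral radius of $M(\mu)$ over $\mu\in[0,\lambda]$.

**Theorem IV.2.** *There is a constant $A_m$, depending only on $m$, such that every stationary strategy with $m$ vectors satisfies*
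$$\log\frac1r\le A_m\max\Big\{\sqrt{\tfrac{K+1}\kappa},\ \tfrac{K+1}\kappa\Big\}.\tag{12}$$
*If $r<1$ and $1\le\rho\le\kappa$, then $(Kc_c+c_e)/\log(1/r)\ge\sqrt{\kappa c_cc_e}/A_m$.*

*Proof.* We have $r>0$, since otherwise $M(\mu)$ would be nilpotent for all $\mu$, including $\mu=1$. Let $\sigma(z)$ be the spectral radius of $M(\lambda e^{-z})/r$. Then $\sigma\le1$ on $[0,\infty)$ and $\sigma(-\xi)\ge1/r$.

Each coefficient $f$ of the characteristic polynomial of this matrix is a real combination of the functions $e^{-(i+Kj)z}$ with $0\le i,j\le m$. It is bounded by $2^m$ on $[0,\infty)$. Newman's inequality [15] states that a real combination of functions $e^{-\gamma_jz}$, with distinct $\gamma_j\ge0$, satisfies $\|f'\|\le11(\sum_j\gamma_j)\|f\|$ in the supremum norm on $[0,\infty)$.

Put $D=11m(m+1)^2(K+1)$. Applying the inequality repeatedly and summing the Taylor series gives $|f(z)|\le2^me^{D|z|}$ on $\mathbb C$. By Cauchy's bound on roots,
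$$\log\sigma(z)\le m+1+D|z| .$$
If $D\xi\ge1$, this yields $\log(1/r)\le(m+2)D\xi$.

If $D\xi<1$, consider the disk $|z|<1/D$ slit along its positive radius. The harmonic measure of the circle, seen from $-\xi$, is $\frac4\pi\arctan\sqrt{D\xi}$. The logarithm of the spectral radius of an analytic matrix function is subharmonic [16]. Hence $\log(1/r)\le(m+2)\frac4\pi\sqrt{D\xi}$. This proves (12).

The last claim follows from $Kc_c+c_e\ge\max\{(K+1)c_c,\,c_e\}\ge\sqrt{(K+1)c_cc_e}$ and $\kappa c_c\ge\sqrt{\kappa c_cc_e}$. □

## V. The Constrained Chebyshev Problem

To find the leading constant for linear strategies, we study
$$\varepsilon^*(n,A)=\min\Big\{\max_{[0,\lambda]}|p|:\ p\in\mathbb R[\mu],\ \deg p\le n,\ p(1)=1,\ \|p\|_1\le e^A\Big\}.\tag{13}$$

**Lemma V.1.** *If $p$ is feasible in (13) and $|p|\le e^{-\Lambda}$ on $[0,\lambda]$, with $\Lambda>0$, then*
$$\Lambda^2\le\frac8\pi\,n\xi\,(A+\Lambda)+4(n\xi)^2.\tag{14}$$

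*Proof.* Let $\omega=2(A+\Lambda)/\pi$ and $f(z)=e^\Lambda p(\lambda e^{-z})$. Then $|f|\le1$ on $[0,\infty)$, $f(-\xi)=e^\Lambda$, and
$$\log|f(z)|\le\pi\omega/2+n\max\{0,-\operatorname{Re}z\}.$$
On the strip $0\le\operatorname{Re}\zeta\le\pi/2$, with $\zeta\ne\pi/2$, define
$$g(\zeta)=f\Big(\frac\omega n(\cos\zeta-\sec\zeta)\Big)\,e^{-\omega(\zeta+\tan\zeta)}.$$
In this strip, $\cos\zeta$, $\sec\zeta$ and $\tan\zeta$ have nonnegative real parts. Also, $\sec\zeta-\tan\zeta=\tan(\pi/4-\zeta/2)$ has modulus at most 1. Hence $\log|g|\le\pi\omega/2+\omega$, so $g$ is bounded.

On $\operatorname{Re}\zeta=0$, the argument of $f$ is nonnegative and $\zeta+\tan\zeta$ is imaginary. On $\operatorname{Re}\zeta=\pi/2$, the argument of $f$ and $\tan\zeta$ are both imaginary. In either case $|g|\le1$. The maximum principle for bounded analytic functions permits finitely many exceptional boundary points [16], so $|g|\le1$ throughout the strip.

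Choose $\zeta\in(0,\pi/2)$ with $\sec\zeta-\cos\zeta=X\doteq n\xi/\omega$. Then $\Lambda\le\omega(\zeta+\tan\zeta)\le2\omega\tan\zeta$. Since $\tan^2\zeta=X\sec\zeta\le X(1+X)$, we obtain $\Lambda^2\le4n\xi(\omega+n\xi)$, which is (14). □

The matching polynomial is an oscillating mixture of diffusions of different durations.

**Lemma V.2.** *Let $\tau>0$, $\omega\ge1$ and $A=\pi\omega/2+\tau/\kappa$. Suppose that $Q\doteq\sum_{k\ge0}(\omega\tau/\kappa)^k/(k!)^2\ge2$. Then there is a real polynomial $p$ with $p(1)=1$ and*
$$\deg p\le\tau+\sqrt{2\tau A}+2A,\qquad\|p\|_1\le e^A,\qquad\max_{[0,\lambda]}|p|\le\frac{4\omega+1}{Q-1}.$$

*Proof.* Let $m_k=\int_{\mathbb R}e^{i\omega t}\operatorname{sech}^kt\,dt$. The standard transforms are $m_1=\pi/\cosh(\pi\omega/2)$ and $m_2=\pi\omega/\sinh(\pi\omega/2)\ge\omega m_1$. Define the entire function
$$F(z)=\frac1{m_1}\int_{\mathbb R}e^{-z\operatorname{sech}t}\,e^{i\omega t}\operatorname{sech}t\,dt ,$$
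which is real on the real axis.

For $z\ge0$, shift the contour to $\operatorname{Im}t=\pi/2-1/\omega$. On this line $\operatorname{Re}\cosh t=\cosh(\operatorname{Re}t)\sin(1/\omega)>0$, so $|e^{-z\operatorname{sech}t}|\le1$. It follows that
$$|F(z)|\le\frac{\cosh(\pi\omega/2)\,e^{1-\pi\omega/2}}{\sin(1/\omega)}\le4\omega\qquad(z\ge0).\tag{15}$$
The identity $(\operatorname{sech}^k)''=k^2\operatorname{sech}^k-k(k+1)\operatorname{sech}^{k+2}$ gives
$$m_{k+2}=\frac{k^2+\omega^2}{k(k+1)}\,m_k .$$
By induction, $m_{k+1}\ge m_1\omega^k/k!$. Expanding the exponential in the definition of $F$,
$$F(-\tau/\kappa)=\sum_{k\ge0}\frac{(\tau/\kappa)^k}{k!}\,\frac{m_{k+1}}{m_1}\ge Q.\tag{16}$$

Now write $F(\tau(\lambda-\mu))=\sum_ka_k\mu^k$. With $\varphi=\operatorname{sech}t\in(0,1]$,
$$e^{-\tau(\lambda-\mu)\varphi}=e^{\tau\varphi/\kappa}\sum_{k\ge0}e^{-\tau\varphi}\frac{(\tau\varphi)^k}{k!}\mu^k .$$
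Hence $\sum_k|a_k|\le\cosh(\pi\omega/2)e^{\tau/\kappa}\le e^A$. Let $u=\sqrt{2\tau A}+2A$. By the Chernoff bound, a Poisson variable of mean at most $\tau$ exceeds $\tau+u$ with probability at most $e^{-u^2/(2(\tau+u))}\le e^{-A}$. Therefore $\sum_{k>\tau+u}|a_k|\le1$.

Let $P(\mu)=\sum_{k\le\tau+u}a_k\mu^k$. By (15) and (16), $|P|\le4\omega+1$ on $[0,\lambda]$ and $P(1)\ge Q-1\ge1$. Take $p=P/P(1)$. □

Stirling's formula, applied to the term of $Q$ with $k=\lfloor\sqrt{\omega\tau/\kappa}\rfloor$, gives
$$\log Q\ge2\sqrt{\omega\tau/\kappa}-O\big(\log(2+\omega\tau/\kappa)\big).\tag{17}$$

**Theorem V.3.** *Suppose that $n$, $\kappa$ and $A\ge2$ vary so that $A/n\to0$, $n/(\kappa A)\to0$ and $nA/(\kappa\log^2A)\to\infty$. Then*
$$\log\frac1{\varepsilon^*(n,A)}=(1+o(1))\sqrt{\frac{8nA}{\pi\kappa}} .$$

*Proof.* Let $\Lambda_0=\sqrt{8nA/(\pi\kappa)}$. The hypotheses imply that $\kappa,A,\Lambda_0\to\infty$, that $n\xi\sim n/\kappa=o(\Lambda_0)$, and that $\log A=o(\Lambda_0)$. For $\Lambda=\log(1/\varepsilon^*)$, (14) gives $\Lambda^2\le(1+o(1))\Lambda_0^2+o(\Lambda_0)\Lambda$, so $\Lambda\le(1+o(1))\Lambda_0$.

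For the converse, apply Lemma V.2 with $\tau=n-\sqrt{2nA}-2A\sim n$ and $\omega=\frac2\pi(A-\tau/\kappa)\sim2A/\pi$. By (17), $\Lambda\ge(1-o(1))\Lambda_0-O(\log A)$. □

## VI. The Optimal Trade-Off

**Theorem VI.1.** *Let $\kappa\ge800$, $B\ge3$ and $c_c,c_e>0$. Both $C$ and $C^{\rm lin}$ lie within absolute constant factors of*
$$\Psi=\min\Big\{c_e\sqrt\kappa,\ \ c_c\sqrt\kappa+\sqrt{\kappa c_cc_e/b},\ \ c_c\kappa\Big\}.\tag{18}$$
*Moreover, if the parameters vary so that $\rho/b\to\infty$ and $\kappa b/\rho\to\infty$, then*
$$C^{\rm lin}=(1+o(1))\sqrt{\frac{\pi\,\kappa\,c_c\,c_e}{2\log B}} .\tag{19}$$

*Proof.* **Lower bound in (18).** We use Theorem IV.1, where $\ell=\Theta(\sqrt\kappa)$. If $\rho\le b$, then (7) gives $C\ge\frac\ell2\min\{c_c,c_e\}=\Omega(\Psi)$. If $\rho>b$, take $s=\max\{1,\frac\ell2\sqrt{b/\rho}\}$ in (8). Then
$$C\ge\frac13\min\Big\{\frac{c_es}b,\frac{c_c\ell^2}s\Big\}\ge\frac13\min\Big\{\frac\ell2\sqrt{\frac{c_cc_e}b},\ c_c\ell^2\Big\}=\Omega(\Psi).$$

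**Upper bounds.** We first realize any real polynomial $p$ with $p(1)=1$ as a strategy. Let $S=\|p\|_1$. If $S=1$, one cycle suffices. Otherwise write
$$p=\tfrac{1+S}2\,p_++\tfrac{1-S}2\,p_-,$$
where $p_\pm$ have nonnegative coefficients summing to one. Perform $\deg p$ communications, accumulating the two averages $v_\pm=p_\pm(W)x_0$.

Let $n_e=\lceil(\log S)/b\rceil$ and $\sigma=S^{1/n_e}\le B$. Each execution replaces $v_\pm$ by $\frac{1+\sigma}2v_\pm+\frac{1-\sigma}2v_\mp$, with $v_+$ as the position and $v_-$ as the target. Each execution has gain $\sigma$, preserves $v_++v_-$, and multiplies $v_+-v_-$ by $\sigma$. The final position is therefore $p(W)x_0$.

Let $\theta=\min\{1,b/\rho\}$ and $h=\theta+1/\kappa$. Apply this procedure to the polynomial of Lemma V.2 with $\omega=2\theta\tau/\pi$, so that $A=h\tau$. By (17), it reaches $\Lambda\ge\tau\sqrt{8\theta/(\pi\kappa)}-O(\log\tau)$. Letting $\tau\to\infty$ with the other parameters fixed gives
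$$C^{\rm lin}\le\sqrt{\frac{\pi\kappa}{8\theta}}\,\Big[c_c\big(1+\sqrt{2h}+2h\big)+\frac{c_eh}b\Big].\tag{20}$$
If $\rho\le\kappa b$, then $h\le2\theta$ and the bracket is at most $9c_c$. Thus $C^{\rm lin}=O(c_c\sqrt\kappa+\sqrt{\kappa c_cc_e/b})$. If $\rho>\kappa b$, then $\Psi=c_c\kappa$. Together with (6), this proves $C^{\rm lin}=O(\Psi)$.

In the limit of (19), we have $\theta=b/\rho\to0$ and $h/\theta\to1$. The bracket in (20) is then $(2+o(1))c_c$, which gives the upper bound in (19).

**Lower bound in (19).** By (3), a linear strategy ends at $p(W)x_0$, where
$$p(1)=1,\qquad\deg p\le n\doteq n_c+n_e,\qquad\|p\|_1\le e^{bn_e}.$$
For each $\mu\in[0,\lambda]$, a single edge with $\eta=(1-\mu)/2$ is a $\kappa$-network with eigenvalue $\mu$. Accuracy $\varepsilon$ on all $\kappa$-networks therefore forces $|p|\le\varepsilon$ on $[0,\lambda]$.

Write the cost as $c_cn+(c_e-c_c)n_e=\gamma\Lambda\sqrt{\kappa c_cc_e/b}$, and let $a=\sqrt{\rho/(\kappa b)}$. We may assume $\rho>1$. Then
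$$n\le\gamma\Lambda\kappa a,\qquad b\,n\,n_e\le\frac{\gamma^2\Lambda^2\kappa}{4(1-1/\rho)},$$
where the second bound is the arithmetic–geometric mean inequality. Substituting into (14) and dividing by $\Lambda^2$,
$$1\le\frac2\pi\cdot\frac{\gamma^2\kappa\xi}{1-1/\rho}+\frac8\pi\gamma a\kappa\xi+4(\gamma a\kappa\xi)^2 .$$
In the stated limit, $\rho\to\infty$, $a\to0$ and $\kappa\xi\to1$. Hence $\gamma\ge\sqrt{\pi/2}-o(1)$, uniformly in $\varepsilon$. □

The advantage of mixing can be polynomial in $\kappa$. Take $B=3$ and $c_e=c_c\sqrt\kappa$. By (7), runs without communication have worst-case normalized cost $\Omega(c_c\kappa)$. By (8) with $s=1$, so do runs with a single execution. Algorithm 1 pays $O(c_c\kappa^{3/4})$.

The strategy behind (20) relies on repeated amplification in exact arithmetic, and its purpose is to establish the constant. Algorithm 1 is much simpler, and for $B=3$ it loses a factor of less than $1.7$ against (19) in the limit.

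## VII. Conclusion

With diffusive communication and bounded gain, we have determined the optimal worst-case cost of consensus up to absolute constants. For $B=3$ and $c_c\le c_e\le\kappa c_c$, this cost is attained in order by spending about equally on the two operations and damping the warm start. Nonlinear rules, adaptive schedules and extra memory improve it by at most a constant factor, and a larger gain improves it by at most $O(\sqrt{\log B})$.

The leading constant is established only for linear strategies in the interior of the mixed regime. Its value for general runs, and the trade-off for nonquadratic edge potentials, are not settled here.
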